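# Granular Instrumental Variables: Minimax Rates in Large Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately elasticities can be estimated in the granular instrumental variables model of Hahn, He, Liao and Zhou (2026) when the number of entities $n$ may be arbitrarily large relative to the number of periods $T$. Shocks are i.i.d. Gaussian, shares are fixed, and eigenvalue-gap, relevance and boundedness conditions hold uniformly in $n$. With a fixed number $k$ of factors of strengths $\mu_i\ge1$, and shares at distance $h$ from equal weights, the minimax error is of order
$$\min\Big\{1,\ \frac1{h\sqrt T}\prod_{i=1}^k\Big(1+\frac{\sqrt{n/T}}{\mu_i}\Big)\Big\}.$$
For bounded strengths and concentrated shares, the rate $T^{-1/2}$ is attainable exactly when $n=O(T)$, and consistency exactly when $n=o(T^{1+1/k})$. Between these thresholds no estimated instrument is uniformly both valid and strong, yet extrapolated ridge regressions recover the elasticities. In a market with one dominant entity, equal remaining shares and $n\ge T$, freeing the variance of that one entity squares the product.

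## 1 Introduction

Prices and quantities are determined together, so estimating an elasticity requires exogenous variation. Gabaix and Koijen (2024) find such variation in the idiosyncratic shocks of large market participants. Their granular instrumental variables (GIVs) are valid once latent aggregate factors have been removed, and the loadings on those factors must usually be learned from the same data.

Hahn, He, Liao and Zhou (2026), henceforth HHLZ, solve this problem for a fixed cross section with a common idiosyncratic variance. They recover the space of valid instruments from the bottom eigenvectors of a covariance matrix and obtain $\sqrt T$-consistent estimators. They also suggest that the theory carries over to growing $n$, and they treat $n>T$ by building instruments from a subset of entities.

Other work studies large panels directly. Banafti and Lee (2022) and Ramachandran (2026) use principal components under strong factors. Schesch (2026), which we know only from its description in the December 2026 revision of HHLZ, shows that factors missed by principal components can bias GIV estimates. These results concern particular procedures. To our knowledge, the best achievable accuracy is unknown when the eigenvalue gap is bounded away from zero but the factors are not pervasive.

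This paper finds that accuracy, up to constants, for i.i.d. Gaussian shocks and fixed shares under the uniform conditions of Assumptions 1 and 2. There are three findings.

First, each factor whose strength $\mu_i$ is below $\sqrt{n/T}$ multiplies the unavoidable error by $\sqrt{n/T}/\mu_i$ (Theorem 1). The bound covers every procedure, including those that select or group entities. Thus the $\sqrt T$ rate of HHLZ cannot be extended beyond $n=O(T)$ under their conditions on the full panel.

Second, the bound is attained by an estimator that needs only an upper bound on $k$ (Theorem 2). For bounded strengths and concentrated shares, it is consistent whenever $n=o(T^{1+1/k})$. This includes panels in which every estimated instrument is, in the worst case, invalid or weak (Theorem 3).

Third, the common-variance restriction matters even in very large panels. If a market with $n\ge T$ has one dominant entity and equal remaining shares, letting that entity have its own variance squares the loss (Theorem 4).

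The level $\sqrt{n/T}$ is the familiar threshold for principal components (Baik, Ben Arous and Péché, 2005; Onatski, 2012; Onatski, Moreira and Hallin, 2013). The closest minimax analysis we know is Zhu (2019). There, an entry of the common component cannot be estimated consistently below the spectral threshold, while the optimal rate for a panel regression coefficient does not depend on factor strength; see also Armstrong, Weidner and Zeleneev (2024). GIV elasticities follow neither pattern.

Several of our tools have precedents. Kong and Valiant (2018) estimate regression functionals through spectral moments with fewer observations than variables. Extrapolating a family of biased estimators is the idea behind SIMEX (Cook and Stefanski, 1994). That many noisy regressors act as an extra ridge penalty is known from Kobak, Lomond and Sanchez (2020) and Hastie, Montanari, Rosset and Tibshirani (2022). Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2020). To these we add a determinant inequality that halves the cost of extrapolation in the exponent, and a prior on the loadings whose posterior is Gaussian up to truncation.

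Section 2 explains the mechanism with one factor. Section 3 gives the minimax rate, Section 4 treats estimated instruments and a free variance, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm o}$ the operator norm. $M_A$ projects onto $\mathrm{col}(A)^\perp$, and $\preceq$ is the positive semidefinite order. We write $e\equiv\mathbf 1_n/n$ and $y_{a,t}\equiv a^\top y_t$, and likewise $u_{a,t}$. TV is total variation distance.

## 2 A Simplified Framework

We observe $(y_t,p_t)\in\mathbb R^n\times\mathbb R$ for $t\le T$, where
$$y_t=\phi p_t\mathbf 1_n+\eta_{0,t}\mathbf 1_n+\lambda\eta_t+u_t,\qquad p_t=\psi y_{S,t}+\varepsilon_t. \tag{1}$$
The known share vector $S\ne e$ is nonnegative and sums to one. The time effect $\eta_{0,t}$ absorbs the mean loading, so the $n\times k$ matrix $\lambda$ satisfies $\mathbf 1_n^\top\lambda=0$. The target is $\theta\equiv(\phi,\psi)^\top$.

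Let $h\equiv\|S-e\|\le1$ and $q\equiv(S-e)/h$. Let the $n-2$ columns of $Q$ be an orthonormal basis of $\mathrm{col}(\mathbf 1_n,S)^\perp$. With $\lambda_q\equiv\lambda^\top q$ and $B\equiv Q^\top\lambda$, define
$$x_t\equiv q^\top y_t=\lambda_q^\top\eta_t+u_{q,t},\qquad z_t\equiv Q^\top y_t=B\eta_t+Q^\top u_t. \tag{2}$$
Then $y_{S,t}=y_{e,t}+hx_t$. Writing $v_t\equiv\eta_{0,t}+u_{e,t}$ and solving (1) gives
$$p_t=\pi_phx_t+\frac{\psi v_t+\varepsilon_t}{1-\phi\psi},\qquad y_{e,t}=\pi_ehx_t+\frac{v_t+\phi\varepsilon_t}{1-\phi\psi}, \tag{3}$$
where $\pi_p\equiv\psi/(1-\phi\psi)$ and $\pi_e\equiv\phi\pi_p$. Hence
$$\phi=\pi_e/\pi_p,\qquad \psi=\pi_p/(1+\pi_e). \tag{4}$$

Let $w_t$ stand for either $p_t$ or $y_{e,t}$, with slope $\pi_w$, and put $\Omega\equiv\mathrm{Var}((x_t,w_t)^\top\mid\eta_t)$. If the shocks are Gaussian and $u_t\sim N(0,\sigma^2I_n)$ is independent of the others, then
$$\Omega_{11}=\sigma^2,\qquad \Omega_{12}=h\sigma^2\pi_w. \tag{5}$$
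The task is therefore to estimate $\Omega_{12}$.

Suppose now that $k=1$ and that $|\lambda_q|$ and $\|B\|$ are of order one. Direct calculation gives
$$\Omega_{12}=\mathrm{Cov}(x_t,w_t)-\big(\mathrm{Var}(x_t)-\sigma^2\big)\frac{\mathrm{Cov}(x_t,z_t)\,\mathrm{Cov}(z_t,w_t)}{\mathrm{Cov}(x_t,z_t)\,\mathrm{Cov}(z_t,x_t)}.$$
A strong valid instrument requires the direction of the vector $\mathrm{Cov}(z_t,x_t)$, whose sampling error is of order $\sqrt{n/T}$. The formula needs only inner products of such vectors. Averages over pairs of distinct periods estimate these with error of order $T^{-1/2}+\sqrt n/T$, which suggests that $n=o(T^2)$ is enough. This argument is only motivation, and the results below do not rely on it.

## 3 Minimax Rates in a General Model

Fix $k\ge1$, $K\ge10$, $n\ge k+3$ and strengths $1\le\mu_1\le\dots\le\mu_k$.

**Assumption 1.** The shocks are centered, jointly Gaussian and i.i.d. over $t$. Moreover, $\mathrm{Var}(\eta_t)=I_k$, $\mathrm{Var}(u_t)=\sigma^2I_n$, and $u_t$ is independent of $(\eta_{0,t},\eta_t,\varepsilon_t)$.

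**Assumption 2.**
(i) $|\phi|\le K$, $K^{-1}\le|\psi|\le K$ and $|1-\phi\psi|\ge K^{-1}$;
(ii) $K^{-1}\le\sigma^2\le K$, $\mathrm{Var}(\eta_{0,t})\le K$ and $\mathrm{Var}(\varepsilon_t)\le K$;
(iii) the $i$th smallest eigenvalue of $\lambda^\top\lambda$ lies in $[\mu_i/K,K\mu_i]$;
(iv) $\|M_\lambda q\|^2\ge K^{-1}$ and $\|\lambda_q\|^2\le K$.

Assumption 1 leaves the correlations among the aggregate shocks free. Assumption 2(iii) supplies an eigenvalue gap. Assumption 2(iv) says that a relevant GIV exists and that $x_t$ has bounded variance. The case $\mu_1=\dots=\mu_k=1$, with $h$ bounded away from zero, corresponds to the gap, relevance and bounded-loading conditions of HHLZ, applied to the demeaned loadings with constants free of $n$. Pervasive factors have $\mu_i\asymp n$.

Let $\mathcal P$ be the set of models satisfying both assumptions, and define
$$\rho\equiv\sqrt{n/T},\qquad \Pi\equiv\prod_{i\le k}(1+\rho/\mu_i),\qquad \delta\equiv\min\Big\{1,\frac{\Pi}{h\sqrt T}\Big\}.$$

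### 3.1 The lower bound

**Theorem 1.** *There is $c_0>0$, depending only on $k$, such that for all $n,T,S,\mu$ as above and every estimator $\tilde\psi$,*
$$\sup_{P\in\mathcal P}P\big(|\tilde\psi-\psi|\ge c_0\delta\big)\ge0.45.$$
*The same holds for $\phi$.*

When $\mu_1\ge\rho$, the product $\Pi$ is at most $2^k$, and only share concentration matters. Below that level the losses from different factors multiply.

### 3.2 Estimation by extrapolated ridge regressions

Let $\bar k\ge k$ be known, with $n\ge\bar k+3$. Let $Z$ have rows $z_t^\top$ and $X$ have rows $(x_t,w_t)$.

**Step 1.** Let $\hat\sigma^2$ be the average of the $n-2-\bar k$ smallest eigenvalues of $Z^\top Z/T$.

**Step 2.** For $j=1,\dots,2\bar k+1$, set $\hat\kappa_j\equiv\hat\sigma^2\{64j(1+\rho)-1\}$. Let $\hat\alpha_j$ be the unique number for which $ZZ^\top/T+\hat\alpha_jI_T$ is positive definite and its eigenvalues have harmonic mean $\hat\kappa_j$. Compute
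$$\hat\Phi_j\equiv\hat\kappa_j\,X^\top(ZZ^\top/T+\hat\alpha_jI_T)^{-1}X/T.$$

**Step 3.** A *candidate* consists of a symmetric $2\times2$ matrix $\tilde\Omega$, vectors $\gamma_i\in\mathbb R^2$ and numbers $g_i>0$ for $i\le\bar k$. Its curve, cost and misfit are
$$\Phi(s)\equiv\tilde\Omega+\sum_{i\le\bar k}\frac{s}{s+g_i}\gamma_i\gamma_i^\top,\qquad \Lambda\equiv\prod_{i\le\bar k}(1+1/g_i),$$
$$r\equiv|\tilde\Omega_{11}-\hat\sigma^2|+\max_j\|\hat\Phi_j-\Phi(j)\|.$$
From a fixed countable dense set of candidates, choose the first for which $(T^{-1/2}+r)\Lambda^{1/2}$ is at most twice its infimum. Call its matrix $\hat\Omega$.

**Step 4.** Run Steps 2 and 3 for $w=p$ and $w=y_e$. Set $\hat\pi_w\equiv\hat\Omega_{12}/(h\hat\sigma^2)$ and obtain $\hat\theta$ from (4). If any step is undefined, put $\hat\theta=0$.

Step 3 has $3\bar k+3$ unknowns regardless of $n$.

Below, $C$ denotes a constant depending only on $(\bar k,K)$. We write $A=O_p(b)$ if, for each $\epsilon>0$, there are $C_\epsilon$ and $T_\epsilon$ depending only on $(\epsilon,\bar k,K)$ with $P(\|A\|>C_\epsilon b)\le\epsilon$ whenever $T\ge T_\epsilon$.

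**Lemma 1.** *Under Assumptions 1 and 2, there is a candidate with matrix $\Omega$, curve $\Phi_0$ and cost $\Lambda_0\le C\Pi$ such that $\max_j\|\hat\Phi_j-\Phi_0(j)\|=O_p(T^{-1/2})$.*

So the curve is estimated at the parametric rate at $s=1,\dots,2\bar k+1$, for every $n$. The difficulty lies in extrapolating it to $\Phi_0(0)=\Omega$.

**Lemma 2.** *Let two candidates have costs $\Lambda$ and $\Lambda'$, and let $\Delta(s)$ be the difference of their curves. Suppose $\|\Delta(j)\|\le r$ for $j=1,\dots,2\bar k+1$. Then:*

*(i) $\|\Delta(0)\|\le Cr\Lambda\Lambda'$;*

*(ii) if also $|\Delta_{11}(0)|\le r$, then $|\Delta_{12}(0)|\le Cr(\Lambda\Lambda')^{1/2}$.*

Part (ii) is where the common variance enters. Knowing one diagonal entry of $\Omega$ replaces the cost of extrapolating the off-diagonal entry by its square root.

**Theorem 2.** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $(\epsilon,\bar k,K)$, such that for all $n\ge\bar k+3$ and all $T,S,\mu$,*
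$$\sup_{P\in\mathcal P}P\big(\min\{1,\|\hat\theta-\theta\|\}>C_\epsilon\delta\big)\le\epsilon.$$

Theorems 1 and 2 show that $\delta$ is the minimax rate. The estimator uses neither $K$, nor the strengths, nor the exact value of $k$. Substituting equal strengths gives the following thresholds.

**Corollary 1.** *Let $T\to\infty$ with $k$ and $K$ fixed, $h$ bounded away from zero, and $\mu_1=\dots=\mu_k=\mu$. An estimator that is $\sqrt T$-consistent uniformly over $\mathcal P$ exists if and only if $n=O(\mu^2T)$. A uniformly consistent estimator exists if and only if $n=o(\mu^2T^{1+1/k})$.*

**Remark 1.** The subset method of HHLZ requires the gap and relevance conditions to hold within the chosen subset, and Corollary 1 does not contradict it. The corollary shows that this requirement cannot be replaced by the same conditions on the full panel, however the subset is chosen.

## 4 Extensions and Discussion

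### 4.1 Estimated instruments are invalid or weak

For a unit vector $a\perp\mathbf 1_n$, the instrument $a^\top y_t$ has factor exposure $\|\lambda^\top a\|$. Its relevance is measured by $|q^\top a|$, because $\mathrm{Cov}(a^\top u_t,S^\top u_t)=\sigma^2h\,q^\top a$. Every model in $\mathcal P$ has an instrument with zero exposure and relevance at least $K^{-1/2}$, but the data may not reveal one.

**Theorem 3.** *There is $C_1$, depending only on $k$, with the following property. For every data-dependent unit vector $\hat a\in\mathbb R^n$, some $P\in\mathcal P$ satisfies*
$$P\Big(|q^\top\hat a|\le C_1\big(\|\lambda^\top\hat a\|+\Pi^{-1}+T^{-1/2}\big)\Big)\ge0.9.$$

Take $\mu_i=1$, $h$ bounded away from zero, and $T\ll n\ll T^{1+1/k}$. Then no rule achieves vanishing exposure and nonvanishing relevance uniformly over $\mathcal P$. In particular, the first step of HHLZ has no uniformly successful replacement. The elasticities are nevertheless consistently estimable by Theorem 2.

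### 4.2 A dominant entity with its own variance

Suppose entity 1 has share at least $1/2$ and the other shares are equal. Let $\mathcal P^*$ be defined like $\mathcal P$, except that $\mathrm{Var}(u_t)=\mathrm{diag}(\sigma_1^2,\sigma^2I_{n-1})$ with $\sigma_1^2\in[K^{-1},K]$ unknown. Define $\hat\theta^*$ as in Section 3.2, but drop $|\tilde\Omega_{11}-\hat\sigma^2|$ from the misfit and use $\hat\pi_w\equiv\hat\Omega_{12}/(h\hat\Omega_{11})$.

**Theorem 4.** *For these shares and $n\ge\max\{T,\bar k+3\}$, Theorems 1 and 2 hold with $\mathcal P$, $\hat\theta$ and $\delta$ replaced by $\mathcal P^*$, $\hat\theta^*$ and*
$$\delta^*\equiv\min\{1,\Pi^2/\sqrt T\}.$$

When $\mu_1\ge\rho$, the extra parameter leaves the rate unchanged. With bounded strengths, it moves the consistency threshold from $T^{1+1/k}$ to $T^{1+1/(2k)}$.

## 5 Conclusion

In the Gaussian GIV model studied here, the cost of unknown loadings is a product with one term for each factor. That product determines when the $\sqrt T$ rate survives and when consistency is possible. It is squared when a single dominant entity has an unknown variance.

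The lower bounds hold for every larger class of models, including classes with non-Gaussian or dependent shocks. The upper bounds are proved only for i.i.d. Gaussian shocks and fixed shares. The constants depend on the number of factors and are not optimized, and we do not derive a limiting distribution.

## References

Armstrong, T., M. Weidner and A. Zeleneev (2024). Robust estimation and inference in panels with interactive fixed effects. cemmap working paper CWP28/24.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

Banafti, S. and T.-H. Lee (2022). Inferential theory for granular instrumental variables in high dimensions. arXiv:2201.06605.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cook, J. and L. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

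Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Gabaix, X. and R. Koijen (2024). Granular instrumental variables. *Journal of Political Economy* 132.

Hahn, J., N. He, Z. Liao and W. Zhou (2026). Granular instrumental variables: Estimation and inference. arXiv:2606.14057.

Hastie, T., A. Montanari, S. Rosset and R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.

Kobak, D., J. Lomond and B. Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* 21.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

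Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168.

Onatski, A., M. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41.

Ramachandran, G. G. (2026). Inference with granular instruments in large panels. arXiv:2607.02095.

Schesch (2026). As cited in the December 2026 revision of Hahn et al. (2026).

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

# Appendix

We use two standard facts.

**(F1)** For an $N\times M$ standard Gaussian matrix with $N\ge M$, all singular values lie within $\sqrt M+s$ of $\sqrt N$ with probability at least $1-2\exp(-s^2/2)$ (Davidson and Szarek, 2001, Theorem II.13).

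**(F2)** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector and $\mathbb Ef=0$, then $\mathbb E\exp(sf)\le\exp(s^2L^2/2)$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5).

## A Proof of the Main Results

### A.1 Upper bounds

**Proof of Lemma 1.** Assumption 2(iv) gives $\lambda_q^\top(\lambda^\top\lambda)^{-1}\lambda_q\le1-1/K$. Therefore
$$G\equiv B^\top B=\lambda^\top\lambda-\lambda_q\lambda_q^\top\succeq\lambda^\top\lambda/K.$$
Rotate $\eta_t$ so that $G$ is diagonal, with entries $G_i\ge\mu_i/K^2$. Put $s_0\equiv64\sigma^2(1+\rho)$. Define the candidate with matrix $\Omega$ and
$$\gamma_i=\mathrm{Cov}((x_t,w_t)^\top,\eta_{i,t}),\quad g_i=G_i/s_0\quad(i\le k),\qquad \gamma_i=0,\quad g_i=1\quad(i>k).$$
Since $\mu_i\ge1$, we have $1+1/g_i\le65K^3(1+\rho/\mu_i)$ for $i\le k$. Thus $\Lambda_0\le C\Pi$.

*Step 1: separating the noise.* Let $Y\equiv ZBG^{-1/2}$. Then $ZZ^\top/T=YY^\top/T+W$, where $W=\sigma^2EE^\top/T$ and $E$ is a $T\times(n-2-k)$ standard Gaussian matrix independent of $(X,Y)$. By (F1) with $s=\sqrt T$, the spectrum of $W$ lies in an interval of length $16\sigma^2(1+\rho)$ with probability at least $1-2\exp(-T/2)$. Condition on such a $W$.

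Fix $j$ and let $\kappa\equiv js_0-\sigma^2$, which is at least three times that length. Choose $\alpha$, a function of $W$ only, so that $W+\alpha I$ is positive definite with harmonic mean eigenvalue $\kappa$. All its eigenvalues then lie in $[2\kappa/3,4\kappa/3]$.

*Step 2: replacing the estimated penalty.* Let $H(a)$ be the harmonic mean eigenvalue of $ZZ^\top/T+aI$. By the Cauchy–Schwarz inequality, $H'\ge1$. The matrix
$$(W+\alpha I)^{-1}-(ZZ^\top/T+\alpha I)^{-1}$$
is positive semidefinite, with rank at most $k$ and operator norm at most $3/(2\kappa)$. Taking traces gives $H(\alpha)=\kappa(1+O(1/T))$.

Lemma B.4 gives $\hat\kappa_j=\kappa(1+O_p(T^{-1/2}))$. Hence $|\hat\alpha_j-\alpha|\le|\hat\kappa_j-H(\alpha)|=\kappa O_p(T^{-1/2})$. Since $ZZ^\top/T+\alpha I\succeq(2\kappa/3)I$, we obtain, uniformly in $b\in\mathbb R^2$,
$$b^\top\hat\Phi_jb=(1+O_p(T^{-1/2}))\,\kappa\,b^\top X^\top(ZZ^\top/T+\alpha I)^{-1}Xb/T.$$

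*Step 3: the ridge objective.* Let $A\equiv\kappa(W+\alpha I)^{-1}$, so that $\mathrm{tr}A=T$ and $\|A\|_{\rm o}\le3/2$. By the Woodbury identity,
$$\kappa\,b^\top X^\top(ZZ^\top/T+\alpha I)^{-1}Xb/T=\min_{\beta\in\mathbb R^k}\big\{(Xb-Y\beta)^\top A(Xb-Y\beta)/T+\kappa\|\beta\|^2\big\}.$$
Write $(X,Y)=N\Sigma^{1/2}$, with $N$ standard Gaussian and independent of $A$. Then
$$\mathbb E\|N^\top AN/T-I\|^2\le2(k+2)^2\,\mathrm{tr}(A^2)/T^2\le C/T.$$
So, uniformly in $(b,\beta)$, the objective is $1+O_p(T^{-1/2})$ times its expectation. The same is therefore true of the two minima.

The rows of $Y$ have variance $\sigma^2I+G$, and their $i$th entry has covariance $G_i^{1/2}\gamma_i$ with $(x_t,w_t)^\top$. The minimum of the expected objective is thus
$$b^\top\Big(\Omega+\sum_{i\le k}\gamma_i\gamma_i^\top-\sum_{i\le k}\frac{G_i}{js_0+G_i}\gamma_i\gamma_i^\top\Big)b=b^\top\Phi_0(j)b.$$
Finally, $0\preceq\Phi_0(j)\preceq\mathrm{Var}((x_t,w_t)^\top)\preceq CI$ by (2), (3) and Assumption 2. The relative error is therefore also an absolute error. *Q.E.D.*

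**Proof of Lemma 2.** Let $\mathcal D(s)\equiv\prod_i(1+s/g_i)(1+s/g_i')$. Then $\mathcal D(0)=1$ and $\mathcal D(j)\le C\Lambda\Lambda'$ at the nodes. Every polynomial $f$ of degree at most $2\bar k$ satisfies
$$f(0)=\sum_{j=1}^{2\bar k+1}(-1)^{j-1}\binom{2\bar k+1}{j}f(j). \tag{A.1}$$
The entries of $\mathcal D\Delta$ are such polynomials, which proves (i).

For (ii), note that $\Delta(s)$ is a constant matrix plus $2\bar k$ matrices of rank at most one, with coefficients $s/(s+g_i)$ and $-s/(s+g_i')$. A determinant is affine in the coefficient of each rank-one term. Hence $\mathcal D\det\Delta$ is also a polynomial of degree at most $2\bar k$, and (A.1) gives $|\det\Delta(0)|\le Cr^2\Lambda\Lambda'$. Using (i) for $\Delta_{22}(0)$,
$$\Delta_{12}(0)^2\le|\det\Delta(0)|+|\Delta_{11}(0)||\Delta_{22}(0)|\le Cr^2\Lambda\Lambda'.$$
*Q.E.D.*

**Proof of Theorem 2.** By Lemmas 1 and B.4 and (5), the candidate of Lemma 1 has misfit $r_0=O_p(T^{-1/2})$. The selected candidate has misfit $\hat r$ and cost $\hat\Lambda$ satisfying
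$$(T^{-1/2}+\hat r)\hat\Lambda^{1/2}\le2(T^{-1/2}+r_0)\Lambda_0^{1/2}.$$
It follows that
$$\hat\Lambda=O_p(\Pi),\qquad(\hat r+r_0)\hat\Lambda^{1/2}=O_p\big((\Pi/T)^{1/2}\big). \tag{A.2}$$
Lemma 2(ii) with $r=\hat r+r_0$ gives $\hat\Omega_{12}-\Omega_{12}=O_p(\Pi/\sqrt T)$. By (5), $\hat\pi_w-\pi_w=O_p(\Pi/(h\sqrt T))$.

Assumption 2(i) bounds $(\pi_p,\pi_e)$ and keeps $\pi_p$ and $1+\pi_e$ away from zero. The map (4) is therefore $C$-Lipschitz within distance $1/C$ of the true slopes. This proves the claim for $T\ge T_\epsilon$. For smaller $T$ we have $\delta\ge T_\epsilon^{-1/2}$, so it holds after enlarging $C_\epsilon$. *Q.E.D.*

**Proof of the upper bound in Theorem 4.** The first coordinate vector lies in $\mathrm{col}(\mathbf 1_n,S)$, so $\mathrm{Var}(u_t)Q=\sigma^2Q$. Apart from $\mathrm{Var}(u_t)\preceq KI$, this is all that the proofs of Lemmas 1 and B.4 use about $\mathrm{Var}(u_t)$. Thus (A.2) holds for the modified misfit, and Lemma 2(i) gives $\hat\Omega-\Omega=O_p(\Pi^2/\sqrt T)$.

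Here $\Omega_{11}\in[K^{-1},K]$, $h\ge1/4$ and $|\mathrm{Cov}(u_{q,t},u_{e,t})|\le K/n$. By (3), $\Omega_{12}=h\pi_w\Omega_{11}+O(1/n)$. Since $n\ge T$, the proof ends as for Theorem 2. *Q.E.D.*

### A.2 Lower bounds

In this part $\sigma^2=1$, and constants depend only on $k$. Let $C_0\equiv10^4k$, and let $m$ be the number of indices with $\mu_i\le\rho/C_0$. Define $R\equiv\prod_{i\le m}(64\mu_i/\rho)$. Comparing factor by factor,
$$R\,\Pi\le(1+C_0)^k. \tag{A.3}$$
Split $Q=(Q_1,Q_2)$, where $Q_2$ has $k-m$ columns and $Q_1$ has $D\equiv n-2-k+m$ columns. From here through Lemma B.3, $Z$ is the $T\times D$ matrix with rows $y_t^\top Q_1$.

If $m=0$, the objects $V$, $F$ and $\zeta_t$ below are absent, $Z$ is independent noise, and all empty products equal one. No approximation is then needed.

**Random loadings.** Take $\nu_i\in[\mu_i,2\mu_i]$ for $i\le m$. Put
$$\bar\nu\equiv\max_i\nu_i,\qquad\vartheta_i\equiv1+1/\nu_i,\qquad J_0\equiv\mathrm{diag}(1+\nu_i),$$
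$$\mathcal V\equiv\Big\{V\in\mathbb R^{D\times m}:\ \|V^\top V-\mathrm{diag}(1/\vartheta_i)\|\le\frac1{4(1+\bar\nu)}\Big\}.$$
Draw $V$, with columns $V_i$, from the density on $\mathcal V$ proportional to
$$\det(I-V^\top V)^{-T/2}\exp\Big(-\frac D2\sum_i\vartheta_i\|V_i\|^2\Big).$$
Let $J\equiv(I-V^\top V)^{-1}$. For a fixed $c\in\mathbb R^m$ with $c^\top J_0c\le1$, set
$$\lambda\equiv\Big((qc^\top+Q_1V)J^{1/2},\ \ Q_2\,\mathrm{diag}(\mu_{m+1},\dots,\mu_k)^{1/2}\Big). \tag{A.4}$$
Lemma B.1 shows that these loadings are well defined and admissible.

Let $\zeta_t\equiv J^{1/2}(\eta_{1,t},\dots,\eta_{m,t})^\top$. Then $x_t=c^\top\zeta_t+u_{q,t}$ and $Q_1^\top y_t=V\zeta_t+Q_1^\top u_t$. Let $F$ have rows $\zeta_t^\top$ and columns $F_i$.

Let $\ell_1,\dots,\ell_T$ be the eigenvalues of $ZZ^\top/D$, and let $\mathcal E\equiv\{\max_t|\ell_t-1|\le16/\rho\}$. On $\mathcal E$,
$$\vartheta_i-\ell_t\ge\frac1{2\nu_i},\qquad\Big|\frac{1-\ell_t}{\vartheta_i-\ell_t}\Big|\le\frac{64\mu_i}{\rho}. \tag{A.5}$$

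Lemma B.3 shows that the law of $(Z,V,F)$ is within TV distance $0.01$ of the following law $\mathbb G$. The matrix $Z$ is standard Gaussian conditioned on $\mathcal E$. Given $Z$, the pairs $(V_i,F_i)$ are independent and centered Gaussian, with
$$\mathrm{Var}(V_i)=\Xi_i\equiv(D\vartheta_iI-Z^\top Z)^{-1},\qquad\mathrm{Cov}(V_i,F_i)=\Xi_iZ^\top,$$
$$\mathrm{Var}(F_i)=\vartheta_i(\vartheta_iI-ZZ^\top/D)^{-1}. \tag{A.6}$$
The law of $Z$ under $\mathbb G$ does not depend on the $\nu_i$.

**A testing bound.** In each construction below, $\bar w_t$ is a fixed linear combination of $\zeta_t$, $u_{q,t}$ and independent Gaussian noise. The data are a fixed function of $Z$, of $(x_t,\bar w_t)_{t\le T}$, and of independent variables whose law is the same under both hypotheses.

Under $\mathbb G$, condition on $Z$ and express the two series $x$ and $\bar w$ in an eigenbasis of $ZZ^\top$. By (A.6), this gives $T$ independent Gaussian pairs. The covariance of the $t$th pair is computed as if $\mathrm{Var}(\zeta_t)=\mathrm{diag}(\vartheta_i/(\vartheta_i-\ell_t))$.

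For $\Sigma,\Sigma'\succeq I/2$, the Kullback–Leibler divergence between the centered normals is at most its symmetrized version,
$$\tfrac12\mathrm{tr}\big[\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big]\le2\|\Sigma'-\Sigma\|^2.$$
Suppose the pair covariances are at least $I/2$ and differ across hypotheses by at most $d_0$ in norm. Pinsker's inequality then shows that the two mixture laws of the data satisfy
$$\mathrm{TV}\le0.02+\sqrt T\,d_0. \tag{A.7}$$
If this is at most $0.1$, the two error probabilities of any test sum to at least $0.9$. So if a parameter is constant under each hypothesis, every estimator misses it by at least half the separation, with probability at least $0.45$, under one of the models being mixed.

**Partial fractions.** Let $\nu_1<\dots<\nu_M$, with $1\le M\le2k$ and successive ratios at least $2^{1/(2k)}$. Put $L_i\equiv\prod_{j\ne i}\nu_j/(\nu_j-\nu_i)$. Then $L_i$ has sign $(-1)^{i-1}$ and $|L_i|\le(4k)^{2k}$. Comparing residues gives
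$$\frac{(1-\ell)^{M-1}}{\prod_i(\vartheta_i-\ell)}=\sum_i\frac{L_i}{\vartheta_i-\ell}. \tag{A.8}$$
Multiplying by $1-\ell$ and letting $\ell\to\infty$ shows that $\sum_iL_i=1$. It follows that
$$\prod_i\frac{1-\ell}{\vartheta_i-\ell}=1-\sum_i\frac{L_i}{1+\nu_i}\,\frac{\vartheta_i}{\vartheta_i-\ell}. \tag{A.9}$$

**Proof of Theorem 1.** For $i\le m$, take
$$\nu_i=2^{i/k}\mu_i,\qquad c_i=\{k(1+\nu_i)\}^{-1/2},\qquad b_i=-kL_ic_i.$$
Let $\tau\equiv c_*h\delta$ for a small constant $c_*\le1/4$. With independent standard normals $N_{1,t}$ and $N_{2,t}$, define two hypotheses by
$$\bar w_t=\pm\tau(u_{q,t}+b^\top\zeta_t)+N_{1,t},\qquad p_t=\tfrac h2x_t+\bar w_t,\qquad y_{e,t}=-\tfrac h2x_t+N_{2,t}.$$

Put $\psi_\pm\equiv1\pm2\tau/h\in[1/2,3/2]$ and $\phi_\pm\equiv-1/\psi_\pm$. With $\xi_t\equiv\pm\tau(b-c)^\top\zeta_t+N_{1,t}$,
$$y_{e,t}-\phi_\pm p_t=N_{2,t}+\xi_t/\psi_\pm,\qquad p_t-\psi_\pm y_{S,t}=\xi_t-\psi_\pm N_{2,t}.$$
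Both residuals are uncorrelated with $u_{q,t}$. Lemma B.1 gives $(b-c)^\top J(b-c)\le C$. For small $c_*$, we thus have $\mathrm{Var}(\xi_t)\le2$, and both residual variances are at most $9$. By Lemmas B.1 and B.2, every $V\in\mathcal V$ yields a model in $\mathcal P$ with elasticities $(\phi_\pm,\psi_\pm)$. Each elasticity differs across the hypotheses by at least $4c_*\delta$.

The pair covariances are at least $(1-\tau)I$, and their diagonals are the same under both hypotheses. By (A.9), their off-diagonal entry is
$$\pm\tau\Big(1+\sum_ib_ic_i\frac{\vartheta_i}{\vartheta_i-\ell_t}\Big)=\pm\tau\prod_{i\le m}\frac{1-\ell_t}{\vartheta_i-\ell_t}.$$
By (A.5) we may take $d_0=3\tau R$. By (A.3), $\sqrt Td_0\le3c_*(1+C_0)^k$, which is at most $0.08$ for small $c_*$. The theorem follows from (A.7), with $c_0=2c_*$. *Q.E.D.*

**Proof of Theorem 3.** If $m=0$, then $\Pi\le(1+C_0)^k$ and the claim is trivial. Otherwise, use the preceding construction with $\tau=0$.

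Let $\chi_i\equiv L_i/c_i$ and $\hat v\equiv Q_1^\top\hat a$. Then $\chi^\top c=1$, and $\chi^\top J^{-1}\chi\le C$ by Lemma B.1. The first $m$ entries of $\lambda^\top\hat a$ are $J^{1/2}(c\,q^\top\hat a+V^\top\hat v)$. The Cauchy–Schwarz inequality therefore gives
$$|q^\top\hat a|\le C\|\lambda^\top\hat a\|+|\hat v^\top V\chi|. \tag{A.10}$$

Work under $\mathbb G$, given $Z$, and let $x\equiv(x_t)_{t\le T}$. The rest of the data is a function of $x$ and independent noise. Since $\|\hat v\|\le1$ and $\mathrm{Var}(x)\succeq I$, Gaussian conditioning on $x$ yields
$$\mathbb E|\hat v^\top V\chi|^2\le\|\mathrm{Cov}(V\chi,x)\|^2+\|\mathrm{Var}(V\chi)\|_{\rm o}.$$
By (A.6), (A.8) and (A.5), and because $T/D\le2/\rho^2$,
$$\|\mathrm{Cov}(V\chi,x)\|^2=\frac1D\sum_t\ell_t\bigg(\frac{(1-\ell_t)^{m-1}}{\prod_i(\vartheta_i-\ell_t)}\bigg)^2\le\frac{2T}D\Big(\frac{\rho R}{16}\Big)^2\le R^2.$$
Also, $\|\mathrm{Var}(V\chi)\|_{\rm o}\le2\bar\nu\|\chi\|^2/D\le C\bar\nu^2/D\le C/T$.

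By (A.3) and Markov's inequality, $|\hat v^\top V\chi|\le C(\Pi^{-1}+T^{-1/2})$ with probability at least $0.95$ under $\mathbb G$. By Lemma B.3, this event has probability at least $0.94$ under the mixture, and hence for some $V\in\mathcal V$. Combining this with (A.10) completes the proof. *Q.E.D.*

**Proof of the lower bound in Theorem 4.** Take the $2m$ nodes $\nu_i=2^{i/(2k)}\mu_{\lceil i/2\rceil}$ and their weights $L_i$. Let $\tau\equiv c_*\delta^*$ and $c_i^2\equiv\tau|L_i|/(1+\nu_i)$.

The first hypothesis builds (A.4) from the odd-numbered $(\nu_i,c_i)$ and has $\omega\equiv\mathrm{Var}(u_{q,t})=1$. The second uses the even-numbered ones and has $\omega=1+\tau$. For small $c_*\le0.01$, both satisfy $c^\top J_0c\le1$. The first entry of $q$ is $\sqrt{(n-1)/n}$, so
$$\sigma_1^2=1+\frac{n(\omega-1)}{n-1},\qquad \iota\equiv\mathrm{Cov}(u_{q,t},u_{e,t})=\frac{\omega-1}{\sqrt{n(n-1)}}.$$

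With independent centered normals $N_{1,t}$ and $N_{2,t}$ of variances $2-h^2/(4\omega)$ and $1$, set
$$p_t=\bar w_t=\frac h{2\omega}u_{q,t}+N_{1,t},\qquad y_{e,t}=-\tfrac h2x_t+N_{2,t}.$$
The covariances of $p_t$, $y_{e,t}$ and $y_{S,t}$ with $u_{q,t}$ are $h/2$, $-h\omega/2$ and $h\omega/2$. Lemma B.2 therefore applies with
$$\psi=1/\omega,\qquad\phi=-\omega-2\iota/h.$$
Here $|\phi|\le1.1$, $\mathrm{Var}(x_t)\le2.4$ and $\mathrm{Var}(p_t)=2$, so both residual variances are below $10$. All these models belong to $\mathcal P^*$. Each elasticity differs across the hypotheses by at least $\tau/2$.

The pair covariances have $(1,2)$ entry $h/2$, $(2,2)$ entry $2$, and $(1,1)$ entry $\omega+\sum_ic_i^2\vartheta_i/(\vartheta_i-\ell_t)$, where the sum runs over the nodes in use. They are at least $I/2$. By (A.9) and the alternating signs of the $L_i$, the two $(1,1)$ entries differ by
$$\tau\prod_{i\le2m}\frac{1-\ell_t}{\vartheta_i-\ell_t}.$$
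We may thus take $d_0=\tau R^2$. By (A.3), $\sqrt Td_0\le c_*(1+C_0)^{2k}\le0.08$ for small $c_*$, and (A.7) completes the proof. *Q.E.D.*

## B Auxiliary Lemmas

**Lemma B.1.** *For $V\in\mathcal V$, we have $\frac45J_0\preceq J\preceq\frac43J_0$, and the loadings (A.4) satisfy Assumption 2(iii) and (iv) with $K=10$.*

**Proof.** Since $1-1/\vartheta_i=1/(1+\nu_i)$, the definition of $\mathcal V$ gives $\frac34J_0^{-1}\preceq I-V^\top V\preceq\frac54J_0^{-1}$. This is the first claim. It implies
$$\tfrac35\,\mathrm{diag}(\nu_i)\preceq J-I\preceq\tfrac53\,\mathrm{diag}(\nu_i),\qquad\|\lambda_q\|^2=c^\top Jc\le\tfrac43.$$
We have $B^\top B=\mathrm{diag}(J-I,\mu_{m+1},\dots,\mu_k)$ and $\lambda^\top\lambda=B^\top B+\lambda_q\lambda_q^\top$. Hence $\frac35\mathrm{diag}(\mu_i)\preceq\lambda^\top\lambda\preceq6\,\mathrm{diag}(\mu_i)$. Finally,
$$\|M_\lambda q\|^2=\big(1+\lambda_q^\top(B^\top B)^{-1}\lambda_q\big)^{-1}\ge9/29.$$
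*Q.E.D.*

**Lemma B.2.** *Let $u$ be centered Gaussian with $\mathrm{Var}(u)Q=Q$ and $\mathrm{Var}(u_e)\le1$. Let $\eta\sim N(0,I_k)$ be independent of $u$, and define $x$ and $z$ by (2). Let $N_1,N_2$ be further independent centered normals with variances at least one, and suppose that $p-N_1$ and $y_e-N_2$ are linear in $(\eta,u_q)$. Put $y=\mathbf 1_ny_e+qx+Qz$.*

*Suppose $\phi\psi\le-1$ and $|\psi|\le3/2$, and that $v\equiv y_e-\phi p$ and $\varepsilon\equiv p-\psi y_S$ satisfy*
$$\mathrm{Cov}(v,u_q)=\mathrm{Cov}(u_e,u_q),\qquad\mathrm{Cov}(\varepsilon,u_q)=0.$$
*Then the law of $(y,p)$ is generated by (1) with these $\phi$, $\psi$, $\lambda$, $\mathrm{Var}(u)$ and $\mathrm{Var}(\varepsilon)$, with Gaussian aggregate shocks independent of $u$, and with $\mathrm{Var}(\eta_0)\le\mathrm{Var}(v)$.*

**Proof.** Given $(\eta,u_q)$, the random part of $(v,\varepsilon)$ is $(N_2-\phi N_1,\ N_1-\psi N_2)$. Hence
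$$\mathrm{Var}(v\mid\eta,\varepsilon)\ge\frac{(1-\phi\psi)^2}{1+\psi^2}\ge1\ge\mathrm{Var}(u_e).$$
Subtracting $\mathrm{Var}(u_e)$ from the first diagonal entry of $\mathrm{Var}(v,\eta,\varepsilon)$ therefore leaves a covariance matrix. Draw $(\eta_0,\eta',\varepsilon')$ with that covariance, independently of $u$.

The vector $(\eta_0+u_e,\eta',\varepsilon',u_q,Q^\top u)$ then has the same covariance as $(v,\eta,\varepsilon,u_q,Q^\top u)$. By (2) and (3), the data are the same linear function of either vector. *Q.E.D.*

**Lemma B.3.** *If $m\ge1$, the law of $(Z,V,F)$ is within TV distance $0.01$ of $\mathbb G$.*

**Proof.** Since $\rho\ge C_0$, we have
$$D\ge n/2,\qquad \frac1D\le\frac TD\le\frac2{\rho^2},\qquad\bar\nu\le\frac{2\rho}{C_0},\qquad1+\bar\nu\le\frac{3\rho}{C_0}.$$

*Step 1: $\mathcal E$ is likely.* Given $V$, split the rows of $Z$ along $\mathrm{col}(V)$ and its complement. This gives $ZZ^\top=YY^\top+EE^\top$, where $E$ is $T\times(D-m)$ standard Gaussian and
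$$\mathbb E\|Y\|^2=T\,\mathrm{tr}J\le4kT\rho/C_0.$$
By Markov's inequality, $\|Y\|^2/D\le1/\rho$ except with probability $8k/C_0$. By (F1) with $s=4\sqrt T$, except with probability $2\exp(-8)$,
$$\|EE^\top/D-I\|_{\rm o}\le m/D+10\sqrt{T/D}+25T/D\le15/\rho.$$
Thus $P(\mathcal E^c)\le0.002$. The same bound holds for a standard Gaussian $Z$.

*Step 2: the joint density.* The determinant in the prior cancels the normalizing constant of $F$ given $V$. The terms $\zeta_t^\top V^\top V\zeta_t$ in the densities of $F$ and $Z$ also cancel. The joint density of $(Z,V,F)$ is therefore proportional to
$$\mathbf 1\{V\in\mathcal V\}\exp\Big(-\tfrac12\|Z\|^2-\sum_i\big[\tfrac D2\vartheta_i\|V_i\|^2+\tfrac12\|F_i\|^2-F_i^\top ZV_i\big]\Big).$$
On $\mathcal E$, each bracket is a positive definite quadratic form in $(V_i,F_i)$, and block inversion gives (A.6). Hence the law conditioned on $\mathcal E$ has a density with respect to $\mathbb G$ proportional to $\exp(f(Z))\mathbf 1\{V\in\mathcal V\}$, where
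$$f(Z)=-\tfrac12\sum_i\log\det(\vartheta_iI-ZZ^\top/D)+\text{const}.$$

*Step 3: the truncation is negligible.* On $\mathcal E$, the matrix $\Xi_i$ has $D-T$ eigenvalues equal to $1/(D\vartheta_i)$. Its other $T$ eigenvalues lie between that number and $2\bar\nu/D$. Hence
$$0\le\mathrm{tr}\,\Xi_i-\frac1{\vartheta_i}\le\frac{2\bar\nu T}D\le\frac1\rho,\qquad\mathrm{tr}\,\Xi_i^2\le\frac1D+\frac{4\bar\nu^2T}{D^2}\le\frac4{\rho^2}.$$
Under $\mathbb G$ given $Z$, each entry of $V^\top V$ therefore has variance at most $8/\rho^2$, and the off-diagonal entries have mean zero. So $\mathbb E\|V^\top V-\mathrm{diag}(1/\vartheta_i)\|^2\le9k^2/\rho^2$. Markov's inequality gives
$$\mathbb G(V\notin\mathcal V)\le(36k/C_0)^2<0.001.$$

*Step 4: the tilt is negligible.* On the convex set $\{\|Z\|_{\rm o}^2\le D(1+16/\rho)\}$, which contains $\mathcal E$,
$$\|\nabla f\|=\Big\|\sum_i(\vartheta_iI-ZZ^\top/D)^{-1}Z/D\Big\|\le2k\bar\nu\sqrt{2T/D}\le8k/C_0\equiv L.$$
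Extend $f$ to an $L$-Lipschitz function on all matrices, and choose the constant so that its standard Gaussian mean is zero. By (F2) and Jensen's inequality, the standard Gaussian mean of $(\exp f-1)^2$ is at most $\exp(2L^2)-1$. Since $L=0.0008$, Step 1 gives $\mathbb E_{\mathbb G}|\exp f-1|\le0.002$.

By Steps 3 and 4, the unnormalized density in Step 2 is within $0.003$ of one in $L^1(\mathbb G)$. Normalizing at most doubles this distance, so the law conditioned on $\mathcal E$ is within TV distance $0.003$ of $\mathbb G$. Removing the conditioning adds at most $0.002$. *Q.E.D.*

**Lemma B.4.** *Under Assumptions 1 and 2, with $Z$ as in Section 3.2, $\hat\sigma^2/\sigma^2=1+O_p(T^{-1/2})$.*

**Proof.** Let $d\equiv n-2$ and write $Z=\mathsf HB^\top+\sigma U$. Here $\mathsf H$ has rows $\eta_t^\top$, and $U$ is standard Gaussian and independent of $\mathsf H$.

Take a $d\times(d-\bar k)$ matrix $A$ with orthonormal columns and $A^\top B=0$. By Ky Fan's minimum principle,
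$$\hat\sigma^2\le\frac{\|ZA\|^2}{T(d-\bar k)}=\sigma^2\big(1+O_p(T^{-1/2})\big).$$

In the other direction, $Z^\top Z\succeq\sigma^2U^\top M_{\mathsf H}U$, so
$$T(d-\bar k)\,\hat\sigma^2/\sigma^2\ge\|M_{\mathsf H}U\|^2-\bar k\|U\|_{\rm o}^2.$$
The first term on the right is $\chi^2_{(T-k)d}$. By (F1), $\|U\|_{\rm o}^2\le T+O_p(\sqrt{Td}+d)$. The right side is therefore at least $T(d-\bar k)-O_p(\sqrt{Td}+d)$. The claim follows because $d-\bar k\ge d/(\bar k+1)$. *Q.E.D.*
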